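# On the Limits of Linear-Time Convergence in Positive-Weight Connectionist Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Hopfield net can be viewed as a weighted graph whose nodes change sides, one at a time, whenever this strictly increases the weight of the cut. Kasif, Banerjee, Delcher and Sullivan showed that if all weights are positive and all $n$ nodes start on the left, then some sequence of at most $n$ moves reaches a global optimum. This remains true if one node starts on the right. We show that it fails completely for two. We construct networks of maximum degree five, with positive integer weights of $O(n)$ bits, in which *every* sequence of moves from such a state to a stable state has length $2^{\Omega(n)}$. The bound depends on the initial sides of only five nodes. We also show that when all nodes start on the left, three negative edges can force exponentially many moves, whereas with at most two some stable state is always within $n$ moves.

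## 1 Connectionist Networks and Their Initial States

A symmetric connectionist network [Hop82] computes by settling into a stable state. Its user controls the initial state and the order in which nodes fire. A network may be slow only because the order is badly chosen, or it may be slow under every order. In this paper we study how the second kind of slowness depends on the initial state.

We use the graph-theoretic form of the model, in which a state divides the nodes into a left side and a right side. Positive weights then represent inhibitory connections. Kasif, Banerjee, Delcher and Sullivan [KBDS93, Proposition 5] proved that a positive-weight network can get from the *blank* state, with all nodes on the left, to a global optimum in at most $n$ moves. From an arbitrary state, on the other hand, all paths to stability can be exponentially long, even with positive weights [PSY90, SY91]. This leaves two questions about the reach of the linear bound:

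1. How many nodes must start on the right before all paths can be exponentially long?

2. How many edges must be negative before this can happen from the blank state?

Sparse networks in which all paths are long are known. Monien and Tscheuschner [MT10] gave examples of degree four, and Michel and Scott [MS23] gave much simpler ones. Kaznatcheev and Volgering [KV26] gave valued constraint problems of pathwidth three. Each of these bounds is proved for a designated initial state, in which every gadget of a long chain has been prepared in advance. For our questions the gadgets cannot be prepared. Near the blank state almost every node is free to move, and the bound must survive whatever those nodes do.

We show that the answers are two and three, and that both are attained at degree five. Section 3 states the main result. In Section 4 we construct the network, in Section 5 we find its stable states, and in Section 6 we prove the lower bound. The main tool is a gadget that triples the number of moves, up to an additive constant, *from every initial state*. In Section 7 we deduce that an optimum in which two nodes have been disturbed can take exponentially long to recover. In Section 8 we answer the second question and identify the one arrangement of negative edges that is responsible. In Section 9 we treat random and greedy initial states.

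## 2 The Discrete Hopfield Network (DHN)

A DHN is a simple undirected graph $G=(V,E)$ on $n$ nodes with real edge weights $w_{uv}$, taken to be zero on non-edges. A *state* is the set $X\subseteq V$ of nodes on the right. An edge is *cut* if its ends are on opposite sides, and $f(X)$ is the total weight of the cut edges. Note that $f(X)=f(V\setminus X)$.

The *gain* of a node is the weight of its uncut edges minus the weight of its cut edges. This is the change in $f$ if the node changes sides. A node can *move* exactly when its gain is positive. As in the threshold law of [KBDS93], a node of gain zero stays where it is, and our construction uses this convention.

A state is *stable* if no node can move. A *maximum cut* is a state maximizing $f$; it is always stable. A *run* is a sequence of moves that ends in a stable state. Since $f$ increases, every sequence of moves extends to a run.

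Let $d(v)$ be the total weight at $v$. The gain of a node $v\notin X$ is
$$\Delta(v,X)=d(v)-2\sum_{u\in X}w_{uv}.$$
Hence, if $X\subseteq Y$, $v\notin Y$, and no negative edge joins $v$ to $Y\setminus X$, then
$$\Delta(v,X)\ \ge\ \Delta(v,Y). \tag{1}$$

In a positive-weight network we say that $v$ *follows* $u$ if $w_{uv}$ exceeds the sum of the other weights at $v$. In that case $v$ can move exactly when it is on the same side as $u$.

## 3 Linear-Time Convergence and Its Limit

We first record the upper bound. It is the argument of [KBDS93], combined with the symmetry of the two sides.

**Proposition 1** *Let $G$ be a DHN with positive weights. From every state $X$ with $|X|\le1$ there is a run of at most $n$ moves to a maximum cut.*

**Proof:** The complement of a maximum cut is a maximum cut, so some maximum cut contains $X$. Let $S$ be a minimal one with this property. Then $\Delta(v,S\setminus\{v\})>0$ for every $v\in S\setminus X$. By (1), the nodes of $S\setminus X$ can move to the right in any order. □

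In evolutionary biology the same phenomenon is known as the *accessibility property* of submodular fitness landscapes: in the absence of ties, a peak can be reached directly from each of its subsets and supersets [KO23, PK25]. The smallest sets that can escape this guarantee have two elements. Our main result shows that they can be exponentially far from stability.

**Proposition 2** *For every $L\ge1$ there is a DHN $G_L$ with $n=8L+17$ nodes, maximum degree five, and positive integer weights of total $O(3^L)$, with the following properties.*

*(i) It has exactly two stable states. They are complementary maximum cuts.*

*(ii) It has five nodes $x_0,x_1,x_2,g,a_L$ such that every run that starts with $x_0,x_1$ on the right and $x_2,g,a_L$ on the left has more than $3^L$ moves. The other nodes may start anywhere.*

*In particular, every run from the state $\{x_0,x_1\}$ has more than $3^{(n-17)/8}$ moves.*

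With positive integer weights, no run is longer than the total weight. So the *shortest* run from $\{x_0,x_1\}$ is within a constant factor of the *longest* run from any state of $G_L$. The degree cannot be lowered to three, where all runs have polynomial length [Pol95]. We do not know whether it can be lowered to four.

## 4 The Network

The network consists of levels $0,1,\dots,L$ and a 15-node *fuse*. Level $j$ has an output node $a_j$. The fuse forces $a_L$ to move four times, and level $j$ forces $a_{j-1}$ to move about three times as often as $a_j$.

We borrow the wiring between levels from [MS23]. A level drives the one below through a node that responds to a majority of three, and it hears back through three edges of weight one. Our levels differ in that the three listening nodes form a triangle. Once one of them has moved, this triangle always has exactly one uncut edge. That edge behaves like the token of a self-stabilizing ring [Dij74], so the level needs no preparation.

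Put $F_j=3^{j+2}-3$. Thus $F_0=6$ and $F_{j+1}=3F_j+6$.

### The levels

Level 0 consists of nodes $s_0$ and $a_0$, joined by an edge of weight $3F_0$.

For $1\le j\le L$, level $j$ has eight nodes: $s_j$, $r_j$, a *triangle* $c_1,c_2,c_3$, and three *taps* $t_1,t_2,t_3$. We omit the level from the names of the last six, and read their indices modulo 3. The output is $a_j=t_2$. With $F=F_j$, the edges are as follows.

| Edges | Weights |
|---|---|
| $s_jc_1$ | $3F$ |
| $c_1c_2,\ c_2c_3,\ c_3c_1$ | $4F,\ 3F,\ 2F$ |
| $c_kt_k$ for $k=1,2,3$ | $F$ |
| $t_kr_j$ for $k=1,2,3$ | $F-4$ |
| $r_js_{j-1}$ | $F-5$ |
| $c_ka_{j-1}$ for $k=1,2,3$ | $1$ |
| $c_2t_3,\ c_3t_1$ | $1$ |

### The fuse

The fuse has nodes $g$, $x_0,\dots,x_9$, $z_1,z_2,z_3$ and $r_{L+1}$. With $F=F_{L+1}$, the edges are as follows.

| Edges | Weights |
|---|---|
| $gx_0,\ x_0x_1$ | $3F+9,\ 3F+8$ |
| $x_1x_2,\ x_2x_3,\ x_3x_4,\ x_4x_5$ | $3F+8,\ 3F+7,\ 3F+6,\ 3F+5$ |
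| $x_5x_6,\ x_6x_7,\ x_7x_8$ | $2F+4,\ 2F+3,\ 2F+2$ |
| $x_8x_9$ | $F+1$ |
| $x_5z_1,\ x_8z_2,\ x_9z_3$ | $F$ |
| $z_kr_{L+1}$ for $k=1,2,3$ | $F-4$ |
| $r_{L+1}s_L$ | $F-5$ |
| $x_ix_{i+2}$ for $1\le i\le7$ | $1$ |
| $x_4z_1,\ x_7z_2,\ x_8z_3$ | $1$ |
| $x_3a_L,\ x_6a_L,\ x_9a_L$ | $1$ |

The path $x_0,\dots,x_9$, with the leaves $z_1,z_2,z_3$ attached to $x_5,x_8,x_9$, is called *the tree*. We root it at $x_0$. For $1\le i\le9$ we say that $x_i$ *watches* its grandchildren in the tree. In addition, $x_3,x_6,x_9$ watch $a_L$. The edges of weight one in the table are exactly the pairs in which one node watches the other. We will use the following facts.

* For $2\le i\le9$, the edge from $x_i$ to its parent weighs one more than the edges to its children together. For $i=1$ the two amounts are equal.
* Each of $x_1,x_2$ watches one node and is watched by none.
* For $i\ge3$, the node $x_i$ watches one or two nodes and is watched only by $x_{i-2}$.

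### Basic properties

There are $2+8L+15$ nodes, and the tables show that each has degree at most five. Each level has a bounded number of edges, of weight $O(3^j)$ in level $j$, and the same holds for the fuse with $j=L+1$. So the total weight is $O(3^L)$.

The tables also give these relations:

* $s_j$ follows $r_{j+1}$, because $F_{j+1}-5=3F_j+1$, and $a_0$ follows $s_0$.
* $t_k$ follows $c_k$, because its other edges weigh at most $(F-4)+3$.
* Each $z_k$ follows its parent.
* $g$ and $x_0$ follow each other.

In a stable state, $r_j$ is opposite the majority of its three taps, and $r_{L+1}$ is opposite the majority of $z_1,z_2,z_3$. This holds because $F-4>F-5$.

## 5 Local Moves and Stable States

Fix a level $j\ge1$ and let $F=F_j$. A tap $t_k$ is *set* if it is opposite $c_k$. A tap moves only when it is not set, and a set tap stays set until $c_k$ moves.

The triangle is *split* if its nodes are not all on one side. At $c_1,c_2,c_3$ the two triangle edges weigh $6F,7F,5F$, while the other edges weigh $4F+1,F+2,F+2$. Hence a state with an unsplit triangle is not stable, and a triangle node that is alone on its side cannot move. In particular, after any move of a triangle node, the triangle is split for the rest of the run.

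A split triangle has exactly one uncut edge $c_{k-1}c_k$. We then say that the *pointer* is at $k$. A move of $c_k$ takes the pointer from $k$ to $k+1$, or from $k+1$ to $k$.

**Proposition 3** *Suppose that the triangle of level $j$ is split and that $t_k$ is set.*

*(a) For $k=2,3$, the node $c_k$ can move if and only if the pointer is at $k$, the tap $t_{k+1}$ is set, and $a_{j-1}$ is on the side of $c_k$.*

*(b) If $k=1$ and the pointer is at 1, then $c_1$ can move if and only if $s_j$ and $a_{j-1}$ are both on its side.*

**Proof:** (a) If the pointer is at $k-1$, then $c_k$ is alone and cannot move. If it is at $k+1$, the triangle edges contribute $-F$ to the gain, as does the edge to $t_k$. The gain is then at most $-2F+2<0$.

If the pointer is at $k$, these two contributions are $F$ and $-F$. So the gain is positive exactly when both edges of weight one are uncut. Since $c_{k+1}$ is opposite $c_k$, the edge $c_kt_{k+1}$ is uncut exactly when $t_{k+1}$ is set.

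(b) The gain is $2F-4F-F\pm3F\pm1$, where the last two terms come from $s_j$ and $a_{j-1}$. It is positive exactly when both signs are positive. □

The nodes of the fuse obey a similar rule.

**Proposition 4** *Let $1\le i\le9$, and suppose that $x_i$ is on the side of its parent and opposite all its children. If every node it watches is on its side, then $x_i$ can move. The converse holds provided that $i\le2$ or that $x_{i-2}$ is opposite $x_i$.*

**Proof:** Leave out the edges to the watched nodes. The remaining edges contribute $0$ to the gain if $i=1$, and $1$ if $i=2$. If $i\ge3$ they contribute $0$ when $x_{i-2}$ is opposite $x_i$, and $2$ otherwise.

If all watched nodes are on the side of $x_i$, they add at least $1$. If not, they add $-1$ when $i\le2$, and at most $0$ when $i\ge3$. □

We can now prove part (i) of Proposition 2.

**Proposition 5** *In every stable state of $G_L$, all tree edges are cut, every pointer is at 1, and all the nodes $a_j$ and $r_j$ are opposite $x_0$. There are exactly two stable states, and they are complementary maximum cuts.*

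**Proof:** Consider a stable state. All triangles are split, and every node that follows another is opposite it.

We show by induction that $a_j$ is on the side of $r_{j+1}$. For $j=0$ this holds because $a_0$ follows $s_0$ and $s_0$ follows $r_1$. Let $j\ge1$, and let the pointer of level $j$ be at $k$. Then $c_k$ is on the majority side of the triangle. All taps are set, so $r_j$ is on that side too, and by induction so is $a_{j-1}$. Proposition 3(a) now excludes $k=2,3$, and Proposition 3(b) shows that $s_j$ is opposite $c_1$. Therefore $c_1,c_3,r_j$ and $a_j=t_2$ are on the side of $r_{j+1}$, and the other four nodes of the level are opposite it. This completes the induction, and shows that the side of $r_{L+1}$ determines all the levels.

It follows that $a_L$ is opposite the majority of $z_1,z_2,z_3$. Each $z_k$ is opposite its parent. Suppose that some edge $x_{i-1}x_i$ is uncut, and take the largest such $i$. All tree edges below $x_i$ are cut, so its children are opposite it and its grandchildren are on its side. If $x_i$ watches $a_L$, there are three cases.

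* If $i=3$, then $z_1$ and $z_3$ lie at odd distance below $x_3$, so both are opposite it.
* If $i=6$, then $z_1$ is opposite $x_5$ and hence opposite $x_6$. So is $z_2$, which lies at distance three below $x_6$.
* If $i=9$, then $z_2$ is opposite $x_8$ and hence opposite $x_9$. So is $z_3$.

In each case $a_L$ is on the side of $x_i$. Thus every node watched by $x_i$ is on its side, and $x_i$ can move by Proposition 4. This is a contradiction.

So all tree edges are cut. The leaves $z_1$ and $z_3$ have even depth, which puts $r_{L+1}$ opposite $x_0$. The side of $x_0$ therefore determines the whole state, and there are at most two stable states. A maximum cut and its complement are two such states. □

## 6 Exponential Lower Bound for Every Firing Order

Fix a run of $G_L$, and let $m_j$ be the number of moves of $a_j$ in it. The first proposition of this section assumes nothing about the initial state.

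**Proposition 6** *If $1\le j\le L$ and $m_j\ge3$, then $m_{j-1}\ge 3m_j-7$.*

**Proof:** We work in level $j$ and write $m=m_j$ and $a=a_{j-1}$. The side opposite $\lambda$ is denoted by $\bar\lambda$.

Let $\sigma_1<\dots<\sigma_m$ be the times at which $t_2$ moves. This tap is unset just before each of these times and set just after. So for $2\le i\le m$ the node $c_2$ moves between $\sigma_{i-1}$ and $\sigma_i$. Let $\tau_i$ be the last time it does so. Neither $c_2$ nor $t_2$ moves between $\tau_i$ and $\sigma_i$. Hence $t_2$ is unset just after $\tau_i$, and so it is set just before $\tau_i$.

Let $\lambda_i$ be the side that $c_2$ leaves at $\tau_i$. This is the side that $t_2$ enters at $\sigma_i$, so $\lambda_{i+1}=\bar\lambda_i$. The triangle is split at all times after $\tau_2$.

Fix $i\ge3$. By Proposition 3(a), the move at $\tau_i$ takes the pointer from 2 to 3, the tap $t_3$ is set, and
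$$a\text{ is on side }\lambda_i\text{ at time }\tau_i. \tag{2}$$
After this move $c_1$ is on side $\lambda_i$, and $c_2,c_3$ are on side $\bar\lambda_i$.

Let $I$ be the part of the run after $\tau_i$ and before the next move of $c_2$. If $c_2$ never moves again, $I$ is the rest of the run, and it ends with the pointer at 1 by Proposition 5. If $c_2$ does move again, it first does so after $\sigma_i$, with $t_2$ set. Then $I$ ends with the pointer at 2 by Proposition 3(a).

During $I$ the pointer can pass only between 3 and 1, by a move of $c_3$, or between 1 and 2, by a move of $c_1$. It starts at 3 and ends elsewhere. So some triangle node moves during $I$, and the first to do so is $c_3$. At that moment $t_3$ is still set. By Proposition 3(a), $t_1$ is then set, and
$$a\text{ is on side }\bar\lambda_i\text{ at the first move of }c_3\text{ in }I. \tag{3}$$

Suppose that $i<m$. Then $I$ ends no later than $\tau_{i+1}$, with the pointer at 2, so $c_1$ moves during $I$. Its first move comes after the move in (3). At that moment the pointer is at 1, the tap $t_1$ is still set, and $c_1$ is still on side $\lambda_i$. By Proposition 3(b),
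$$a\text{ is on side }\lambda_i\text{ at the first move of }c_1\text{ in }I. \tag{4}$$
By (2) for $i+1$, the node $a$ is on side $\bar\lambda_i$ at time $\tau_{i+1}$. Thus $a$ moves at least three times between $\tau_i$ and $\tau_{i+1}$.

Suppose that $i=m$. By Proposition 5, $a$ ends the run on the same side as $t_2$, which is $\lambda_m$. With (2) and (3), this gives two moves of $a$ after $\tau_m$.

Altogether $a$ moves at least $3(m-3)+2=3m-7$ times. □

This recurrence grows exponentially once some $m_j$ is at least four. The fuse supplies these four moves. The idea is that a node of the fuse can move only after checking that its grandchildren are ready. In this way a short prepared segment travels down the tree, although the tree as a whole was never prepared.

**Proposition 7** *If a run starts with $x_0,x_1$ on the right and $x_2,g,a_L$ on the left, then $m_L\ge4$.*

**Proof:** The nodes $g$ and $x_0$ follow each other and start on opposite sides, so they never move. Call a tree node *home* if it has even depth and is on the right, or has odd depth and is on the left. Otherwise call it *away*. By Proposition 5, the run ends with every tree node home and with $a_L$ on the left.

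For $1\le i\le9$ consider the condition

> $P_i$: the nodes $x_0,\dots,x_{i-1}$ are home, and $x_i$ and all its children are away.

The initial state satisfies $P_1$. We claim that while $P_i$ holds, no node mentioned in it can move, except possibly $x_i$.

*The nodes $x_h$ with $1\le h\le i-2$.* Both path edges at $x_h$ are cut. They outweigh its other edges, which total at most $F_{L+1}+3$.

*The node $x_{i-1}$, when $i\ge2$.* Its parent edge is cut. So its tree edges, together with the edge to its watcher if it has one, contribute at most $0$ to its gain. It watches a child of $x_i$, which is opposite it and contributes $-1$. It watches at most one other node. Its gain is therefore at most $0$.

*A child of $x_i$ that is a leaf.* It follows $x_i$ and is opposite $x_i$.

*The child $x_{i+1}$, when $i\le8$.* Its parent edge is cut, so its tree edges contribute at most $-1$. If $i=1$, it has only one further edge, of weight one. If $i\ge2$, its watcher $x_{i-1}$ is opposite it and contributes $-1$, while the nodes it watches contribute at most $2$. In both cases its gain is at most $0$.

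This proves the claim. Since $x_i$ must end at home, once $P_i$ holds it continues to hold until $x_i$ moves.

Just before that move, $x_i$ is on the side of its parent and opposite its children. If $i\ge3$, it is also opposite $x_{i-2}$. By Proposition 4, every node that $x_i$ watches is on the side that $x_i$ is leaving. In particular its grandchildren are away. So for $i<9$ the move establishes $P_{i+1}$.

Hence $x_1,\dots,x_9$ make such moves in this order. In these moves $x_3$ leaves the right, $x_6$ leaves the left, and $x_9$ leaves the right. All three watch $a_L$. Including the initial and final states, $a_L$ is therefore successively on the left, right, left, right and left. □

**Proof of Proposition 2:** The size, degree and weight were checked in Section 4, and part (i) is Proposition 5. For part (ii), Proposition 7 gives $m_L\ge4$. Proposition 6 can be written as
$$m_{j-1}-\tfrac72\ \ge\ 3\left(m_j-\tfrac72\right).$$
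By downward induction every $m_j$ is at least 4, and $m_0\ge(3^L+7)/2$. Since $a_0$ follows $s_0$, the node $s_0$ moves between any two moves of $a_0$. The run therefore has at least $2m_0-1>3^L$ moves. □

## 7 Recovery from a Local Perturbation

A network used as a memory should recover when a few nodes of a stored state are disturbed. If one node of a maximum cut changes sides, then either the new state is also a maximum cut or that node can move straight back. Two disturbed nodes are a different matter.

**Corollary 8** *Take either stable state of $G_L$ and change the sides of $x_1$ and $x_2$. Every run from the resulting state returns to the original stable state, and takes more than $3^L$ moves to do so.*

**Proof:** By symmetry assume that $x_0$ is on the right. By Proposition 5, the disturbed state has $x_1$ on the right and $x_2,g,a_L$ on the left, so Proposition 2 applies. The node $x_0$ never moves, and its side identifies the final state. □

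Section 7 of [KBDS93] asks for a similar example in which a weight is perturbed. One can be obtained from [MS23] by lowering the weight of the edge that triggers its first move, so we do not pursue that version.

## 8 Networks with Few Negative Weights

We now return to the blank state and allow negative edges. We write $P_3+K_2$ for the five-node graph consisting of a path with two edges and a separate edge.

**Corollary 9** *For every $L\ge1$ there is a DHN with $8L+17$ nodes, maximum degree five and exactly three negative edges, in which every run from the blank state has more than $3^L$ moves. The negative edges form a $P_3+K_2$.*

**Proof:** We use the standard switching transformation. Exactly three edges of $G_L$ leave $A=\{x_0,x_1\}$, namely $x_1x_2$, $x_1x_3$ and $gx_0$. Negate their weights. The new cut function is $f'(X)=f(X\triangle A)-f(A)$, where $\triangle$ denotes symmetric difference. So the runs of the new network from the blank state correspond move for move to the runs of $G_L$ from $A$. □

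This arrangement is the only obstruction, however many edges are negative.

**Proposition 10** *Let $G$ be a DHN whose negative edges contain no $P_3+K_2$ as a subgraph. Then there is a run from the blank state in which nodes move only from left to right. In particular, a run of at most $n$ moves exists whenever at most two edges are negative.*

**Proof:** Call a set *direct* if it can be reached from the blank state by moves from left to right. We need a direct set that is stable.

Call $S$ *tight* if $\Delta(v,S\setminus\{v\})>0$ for all $v\in S$. Every maximum cut contains a tight maximum cut, namely a minimal one. By (1), a tight set is direct if it spans no negative edge. It is also direct if it spans exactly one negative edge $uv$ and $d(u)>0$, since we can move $u$ first.

Let $K$ be the set of ends of the negative edges. By the Appendix, one of the following cases applies.

*The negative edges form a star.* Some maximum cut omits the center. A tight maximum cut inside it spans no negative edge, and so is direct.

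*$|K|\le4$.* Choose tight maximum cuts $S_1$ and $S_2$ inside a maximum cut and its complement. Suppose that neither is direct. Then each spans a negative edge. Being disjoint, each contains exactly two nodes of $K$ and spans exactly one negative edge. Hence $d(v)\le0$ for all $v\in K$.

Let $T$ be a minimal maximizer of $f$ among the subsets of $V\setminus K$. It is tight and spans no negative edge, so it is direct. In state $T$ no node outside $K$ can move, by the choice of $T$. For $v\in K$, inequality (1) gives $\Delta(v,T)\le d(v)\le0$. So $T$ is stable.

*The negative edges form a matching.* Let $S$ maximize $f$ among the direct sets. No node on the left can move. Suppose that some $u\in S$ can move, so that $f(S\setminus\{u\})>f(S)$. Then $S\setminus\{u\}$ is not direct.

By (1), a direct set remains direct when we delete a subset that has no negative edge to the rest of it. So $u$ has a negative edge to some $v\in S$, and $T=S\setminus\{u,v\}$ is direct. Since $T\cup\{v\}$ is not direct, $\Delta(v,T)\le0$. Therefore
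$$f(T)\ \ge\ f(S\setminus\{u\})\ >\ f(S),$$
contrary to the choice of $S$. So $S$ is stable. □

Proposition 10 promises a stable state, not necessarily a maximum cut. Like Proposition 1, it asserts that a short run exists and gives no efficient way to find one. Finding a stable state is PLS-complete already for positive weights [SY91].

## 9 Random and Heuristic Initial States

One might hope to avoid bad initial states by choosing at random, or by first running an approximation algorithm. Algorithm 2 of [KBDS93] was proposed for this purpose. It places the nodes one at a time. A node goes to the right if its edges to nodes already on the left outweigh its edges to nodes already on the right, and otherwise it goes to the left. Because Proposition 2 constrains only five nodes, it applies to both methods.

**Corollary 11** *There is an absolute constant $p>0$ with the following property. Let $G$ consist of $q$ disjoint copies of $G_L$. Choose the initial state either uniformly at random, or by Algorithm 2 of [KBDS93] with the nodes in uniformly random order. With probability at least $1-(1-p)^q$, every run has more than $3^L$ moves. For the uniformly random state we may take $p=1/16$.*

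**Proof:** A run of $G$ restricts to a run of each copy. So it suffices that one copy satisfies the hypothesis of Proposition 2(ii) or its mirror image. In a uniformly random state the copies do so independently, each with probability $2/2^5$.

For Algorithm 2, suppose that in some copy each of $g,x_2,a_L$ is placed before all its neighbors, and $x_1$ is placed before $x_0$. Then $g,x_2,a_L$ go to the left. The node $x_1$ goes to the right because its edge to $x_2$ outweighs its edge to $x_3$. The node $x_0$ goes to the right because it follows $g$.

This event is possible, since $g,x_2,a_L$ are pairwise non-adjacent. It depends only on the relative order of these three nodes and their eight neighbors. So it has probability at least $1/11!$, independently in each copy. □

For any fixed $\varepsilon>0$, a constant number of copies gives $2^{\Omega(n)}$ moves with probability at least $1-\varepsilon$. Taking $q=L$ gives $2^{\Omega(\sqrt n)}$ moves with probability $1-2^{-\Omega(\sqrt n)}$.

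## 10 Summary

We have located the point at which linear-time convergence of positive-weight networks breaks down, in two directions.

1. With positive weights and at most one node on the right, a maximum cut is within $n$ moves. With two nodes on the right, every run can be exponentially long.

2. From the blank state, a stable state is within $n$ moves unless the negative edges contain a $P_3+K_2$. Those three edges alone can make every run exponentially long.

Both lower bounds hold at degree five, and neither can hold at degree three. Degree four remains open. It would also be interesting to know whether the same bounds hold for planar networks.

## A Appendix

We prove the fact used in Proposition 10. Let $H$ be a graph with no isolated nodes and no subgraph $P_3+K_2$. Then $H$ is a matching, is a star, or has at most four nodes.

Suppose that $H$ is not a matching and has at least five nodes. Choose edges $xy$ and $yz$. Every edge meets $\{x,y,z\}$, since otherwise we have a $P_3+K_2$. Let $v$ and $v'$ be any two nodes outside this set. Each of them has a neighbor in it.

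Suppose that $v$ is adjacent to $x$. Each possible neighbor of $v'$ then gives a $P_3+K_2$:

* If $v'$ is adjacent to $x$, take the path $v,x,v'$ and the edge $yz$.
* If $v'$ is adjacent to $y$, take the path $v',y,z$ and the edge $vx$.
* If $v'$ is adjacent to $z$, take the path $v',z,y$ and the edge $vx$.

So no outside node is adjacent to $x$, and by symmetry none is adjacent to $z$. Every outside node is therefore adjacent to $y$ alone. Finally, $xz$ is not an edge, because it is disjoint from the path $v,y,v'$. Hence $H$ is a star with center $y$.
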